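\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}[section]

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmax}{\beta_{\max}}

\begin{document}
\title{Bipartite consensus of linear agents under an integral-type event trigger: a short small-gain proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Chung, Trinh and Choi. It concerns identical stabilizable linear agents on a connected, undirected, structurally balanced signed graph, with a Riccati feedback gain and an integral-type event trigger. If the triggering constants satisfy an explicit smallness condition, the agents reach bipartite consensus and have a positive minimum inter-event time (MIET). We obtain the MIET from the Cauchy--Schwarz inequality, and consensus from a completed square and the triangle inequality in $L^2$. We need no uniform bound on the measurement error, no form of Barbalat's lemma and no separate argument against chattering. The proof covers all parameters allowed in the original theorem, under a weaker smallness condition.
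\end{abstract}

\begin{IEEEkeywords}
bipartite consensus, integral-based event-triggered control, minimum inter-event time, small-gain argument.
\end{IEEEkeywords}

\section{Introduction}
In the consensus problem, agents that communicate only with their neighbors must agree asymptotically on a common state \cite{OM}. When some links are antagonistic, the network is a signed graph and the natural goal is bipartite consensus, in which two camps approach opposite states \cite{A}.

Event-triggered control saves communication by letting an agent broadcast only when a local test requires it. See \cite{DFJ} for single integrators, \cite{GCC,CL} for general linear agents, and \cite{YCCH} for signed graphs. Such a scheme should make the agents converge without letting the broadcasts accumulate. Ideally it has a positive minimum inter-event time (MIET).

Mousavi, Ghodrat and Marquez \cite{MGM} proposed to test the integral of the measurement error instead of its current value. Zhang, Lunze and Wang \cite{ZLW} used this idea to obtain both asymptotic consensus and a positive MIET for linear agents. Building on their scheme, Chung, Trinh and Choi proved both properties for bipartite consensus \cite[Theorem III.5]{CTC}. That theorem is our subject.

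The proof in \cite{CTC} is the only earlier proof of it that we know. It first excludes chattering, that is, coinciding triggering times (Lemma III.1 there). It then proves an integrated Lyapunov inequality (Lemma III.2). A growth estimate for the uncontrolled system (Lemma III.3) and an argument by contradiction (Lemma III.4) bound the measurement error uniformly in time. This bounds the derivative of the disagreement, so that Barbalat's lemma applies. Finally, a Gronwall estimate gives the MIET.

We observe that uniform bounds can be avoided altogether. The trigger bounds the error by the disagreement in $L^2$, and the Lyapunov inequality bounds the disagreement by the error in $L^2$. When the product of the two gains is below one, both signals are square integrable. The same Lyapunov inequality then forces convergence, by monotonicity.

The tools are classical. Combining two gains in this way is the small-gain argument \cite{Z,DV}. The closest use of it that we know is by Zhang, Lv and Li \cite{ZLL}, who derive an $L^2$ gain from a pointwise trigger for single integrators. Our Lyapunov function is that of \cite{CTC}, and extracting from its derivative a negative term in the broadcast states is a familiar device; see \cite{CL}. The idea of proving the MIET by comparing the two integrals in the trigger is already in \cite{CTC}, and we only shorten that estimate. It is also well known that convergence can be deduced from integrability. For instance, $y\to0$ if $y,\dot y\in L^2$ \cite{DV,T,FW}, which could replace Barbalat's lemma in \cite{CTC}. We do not need this fact either.

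\textit{Statement of contributions:}
\begin{enumerate}
\item We prove the theorem of \cite{CTC} from two elementary estimates, Lemmas \ref{L-dwell} and \ref{L-dissipation}, without invoking any stability theorem. Lemmas III.1, III.3 and III.4 of \cite{CTC} and Barbalat's lemma are no longer needed.
\item The smallness condition of \cite{CTC}, which contains an auxiliary parameter, is replaced by the weaker condition \eqref{E-gain}, which contains none.
\item The time-dependent term that \cite{CTC} adds to the trigger in order to prevent chattering is allowed to vanish.
\end{enumerate}

Section II fixes the setting and Section III contains the proof. Section IV works out an example, which shows that some smallness condition is necessary. Section V concludes.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\otimes$ for the Kronecker product. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. A Kronecker product of positive semidefinite matrices is positive semidefinite. Vectors $y_1,\dots,y_N\in\R^n$ are stacked into $y\in\R^{Nn}$. For a signal $y$ we put
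\[
\|y\|_T:=\Big(\int_0^T\|y(s)\|^2ds\Big)^{1/2}.
\]

\subsection{Graphs}
Let $\cG$ be an undirected signed graph on $N\ge2$ vertices. Its weight matrix $\cW=(w_{ij})$ is symmetric with zero diagonal, and its Laplacian is $L=\diag(\sum_j|w_{ij}|)-\cW$. (Symmetry is implicit in \cite{CTC}, where it is used to differentiate the Lyapunov function.)

Throughout, $\cG$ is connected and \textit{structurally balanced}. The latter means that there is $\sigma\in\{1,-1\}^N$, labeling the two camps, with $\sigma_i\sigma_jw_{ij}=|w_{ij}|$ for all $i,j$. Then
\[
y^\top Ly=\tfrac12\sum_{i,j}|w_{ij}|(\sigma_iy_i-\sigma_jy_j)^2,\qquad y\in\R^N,
\]
so $L\succeq0$ and $\ker L=\R\sigma$. Let $\alpha$ be the smallest positive eigenvalue of $L$, and let $\Pi:=I_N-\sigma\sigma^\top/N$ be the orthogonal projection onto $\sigma^\perp$. We have
\begin{equation}\label{E-projection}
\Pi L=L\Pi=L,\qquad \alpha\Pi\preceq L.
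\end{equation}

\subsection{Problem formulation}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $K\in\R^{m\times n}$. Agent $i$ broadcasts its state $x_i\in\R^n$ at times $0=t^i_0\le t^i_1\le\cdots$. For $t\in[t^i_k,t^i_{k+1})$, its estimated state and measurement error are
\[
\hat x_i(t):=\exp\big((t-t^i_k)A\big)x_i(t^i_k),\qquad e_i:=\hat x_i-x_i.
\]
The agents obey
\begin{equation}\label{E-system}
\begin{gathered}
\dot x_i=Ax_i+Bu_i,\qquad u_i=-Kq_i,\\
q_i:=\sum_{j=1}^N|w_{ij}|\big(\hat x_i-\sgn(w_{ij})\hat x_j\big).
\end{gathered}
\end{equation}
They reach \textit{bipartite consensus} if $\sigma_ix_i(t)-\sigma_jx_j(t)\to0$ as $t\to\infty$ for all $i,j$.

Define the disagreement $\delta:=(\Pi\otimes I_n)x$. Since $\sigma_ix_i-\sigma_jx_j=\sigma_i\delta_i-\sigma_j\delta_j$, it suffices to prove that $\delta\to0$. From $q=(L\otimes I_n)\hat x$ and \eqref{E-projection} we get
\begin{align}
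q&=(L\otimes I_n)(\delta+e),\label{E-q}\\
\dot\delta&=(I_N\otimes A)\delta-(L\otimes BK)(\delta+e).\label{E-delta}
\end{align}

\section{Main results}
Fix $\beta_1,\dots,\beta_N>0$, with minimum $\beta_{\min}$ and maximum $\bmax$. Fix also a continuous function $h\ge0$ with $H:=\int_0^\infty h(s)\,ds<\infty$. The triggering rule is
\begin{equation}\label{E-trigger}
\begin{gathered}
t^i_{k+1}:=\inf\{t>t^i_k: f_i^k(t)>0\},\\
f_i^k(t):=\int_{t^i_k}^t\big(\|e_i\|^2-\beta_i\|q_i\|^2-\beta_ih\big)\,ds.
\end{gathered}
\end{equation}
As usual, $f_i^k$ is computed with $\hat x_i$ propagated from $t_k^i$. If the set is empty, then $t^i_{k+1}=\infty$ and agent $i$ never broadcasts again.

For $h>0$ and $H=1$ this is the rule of \cite{CTC}. There it is written in terms of $\sigma_ie_i$ and $\sigma_iq_i$, which have the same norms as $e_i$ and $q_i$.

\begin{lem}\label{L-dwell}
Let $\tau>0$ be so small that
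\begin{equation}\label{E-tau}
\tau\exp(\tau\|A\|)\,\|BK\|\le\sqrt{\beta_{\min}}.
\end{equation}
Then $t^i_{k+1}\ge t^i_k+\tau$ for all $i,k$, and the solution of \eqref{E-system}, \eqref{E-trigger} exists on $[0,\infty)$.
\end{lem}
\begin{proof}
Let $J=[t^i_k,t]$ have length at most $\tau$. The error in $f_i^k$ satisfies $\dot e_i=Ae_i+BKq_i$ and $e_i(t^i_k)=0$. Whatever the other agents broadcast, variation of constants, \eqref{E-tau} and the Cauchy--Schwarz inequality give, for $s\in J$,
\[
\|e_i(s)\|^2\le\frac{\beta_i}{\tau^2}\Big(\int_J\|q_i\|\Big)^2\le\frac{\beta_i}{\tau}\int_J\|q_i\|^2 .
\]
Integrating over $s\in J$ yields $f_i^k(t)\le0$, which proves the first claim.

Hence only finitely many events occur in bounded time. Between events, $(x,\hat x)$ solves a linear equation with constant coefficients, so the solution is global.
\end{proof}

In particular, $x$ is continuous and piecewise $C^1$, and $\|e\|_T$ and $\|\delta\|_T$ are finite for every $T$.

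\begin{assum}\label{A-main}
The gain is $K=B^\top P$, where $P$ is symmetric positive definite and, for some $\kappa>0$,
\begin{equation}\label{E-Riccati}
A^\top P+PA-\alpha PBB^\top P\preceq-\kappa I_n.
\end{equation}
With $M:=L\otimes PBB^\top P$ and $r:=\|M\|/\kappa$, the triggering constants satisfy
\begin{equation}\label{E-gain}
\rho:=\sqrt{\bmax}\,\|L\|\,(1+\sqrt r)<1.
\end{equation}
\end{assum}

The theorem of \cite{CTC} takes $P$ to be a solution of \eqref{E-Riccati} with strict inequality; stabilizability of $(A,B)$ serves only to ensure that one exists. Its condition on the $\beta_i$ is stated in \cite[Lemma III.2]{CTC}, in terms of $L_D=\diag(\sigma)L\,\diag(\sigma)$. As $L_D$ is orthogonally similar to $L$, that condition amounts to the following: for some $c>0$,
\begin{equation}\label{E-old}
\beta:=\kappa-c\|M\|^2>0,\qquad \bmax<\frac{\beta c}{2\|L\|^2(\beta c+1)}.
\end{equation}
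The next lemma serves only to check that we cover all these parameters.

\begin{lem}\label{L-compare}
Condition \eqref{E-old} implies \eqref{E-gain}.
\end{lem}
\begin{proof}
We have $4\beta c\|M\|^2\le(\beta+c\|M\|^2)^2=\kappa^2$, so
\[
\frac1{\bmax\|L\|^2}>2+\frac2{\beta c}\ge2+8r^2\ge(1+\sqrt r)^2.
\]
In the last step, the difference of the two sides equals $\frac12(4r-1)^2+\frac12(2\sqrt r-1)^2+r$.
\end{proof}

Let $V:=\delta^\top(I_N\otimes P)\delta$. This function is continuous and piecewise $C^1$.

\begin{lem}\label{L-dissipation}
Under Assumption \ref{A-main}, between events we have
\begin{equation}\label{E-dissipation}
\dot V\le-\kappa\|\delta\|^2+\|M\|\,\|e\|^2.
\end{equation}
\end{lem}
\begin{proof}
Since $\delta=(\Pi\otimes I_n)\delta$, \eqref{E-projection} gives $\alpha\,\delta^\top(I_N\otimes PBB^\top P)\delta\le\delta^\top M\delta$. By \eqref{E-delta} and \eqref{E-Riccati},
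\begin{align*}
\dot V&=\delta^\top\big(I_N\otimes(A^\top P+PA)\big)\delta-2\delta^\top M(\delta+e)\\
&\le-\kappa\|\delta\|^2-\delta^\top M\delta-2\delta^\top Me\\
&=-\kappa\|\delta\|^2+e^\top Me-(\delta+e)^\top M(\delta+e).
\end{align*}
The claim follows because $M\succeq0$.
\end{proof}

\begin{thm}\label{T-main}
Let $\cG$ be undirected, connected and structurally balanced, and let Assumption \ref{A-main} hold. Then, from every initial state, the system \eqref{E-system} with the trigger \eqref{E-trigger} reaches bipartite consensus. Moreover, all inter-event times of each agent are at least $\tau$, for any $\tau>0$ satisfying \eqref{E-tau}.
\end{thm}
\begin{proof}
The last assertion is Lemma \ref{L-dwell}. By \eqref{E-trigger} and continuity, $f_i^k\le0$ up to time $t^i_{k+1}$. Summing over the inter-event intervals, cut off at $T$, and over the agents gives
\[
\|e\|_T^2\le\bmax\big(\|q\|_T^2+NH\big).
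\]
By \eqref{E-q} and the triangle inequality,
\begin{equation}\label{E-gain1}
\|e\|_T\le\sqrt{\bmax}\,\|L\|\big(\|\delta\|_T+\|e\|_T\big)+\sqrt{\bmax NH}.
\end{equation}
Integrating \eqref{E-dissipation} and using $V(T)\ge0$, we also get
\begin{equation}\label{E-gain2}
\|\delta\|_T\le\sqrt r\,\|e\|_T+\sqrt{V(0)/\kappa}.
\end{equation}
Substituting \eqref{E-gain2} into \eqref{E-gain1} gives $\|e\|_T\le\rho\|e\|_T+C$, with $C$ independent of $T$. Since $\rho<1$, we have $e\in L^2(0,\infty)$, and then $\delta\in L^2(0,\infty)$ by \eqref{E-gain2}.

By \eqref{E-dissipation}, the nonnegative function
\[
V(t)+\|M\|\int_t^\infty\|e(s)\|^2ds
\]
is nonincreasing. Its second term tends to zero, so $V(t)$ has a limit. This limit is zero, because $V\le\|P\|\,\|\delta\|^2$ is integrable. As $P$ is positive definite, $\delta(t)\to0$.
\end{proof}

By Lemma \ref{L-compare}, Theorem \ref{T-main} contains \cite[Theorem III.5]{CTC}.

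\section{An example}
Simulations can be found in \cite{CTC}. Here we take a case that can be solved by hand. Let $N=2$, $n=m=1$, $A=0$, $B=P=K=1$, $w_{12}=-1$ and $\beta_1=\beta_2=b$. Then $\sigma=(1,-1)^\top$ and $\alpha=\|L\|=\|M\|=2$, and \eqref{E-Riccati} holds for $\kappa\le2$. With the best choices of $\kappa$ and $c$, condition \eqref{E-old} reads $b<1/40$, whereas \eqref{E-gain} reads $b<1/16$.

Start from $x_1(0)=x_2(0)\neq0$. By symmetry, the agents have equal states and trigger at the same times $t_k$. Put $a_k:=x_1(t_k)$. Until the next event we have $q_i=2a_k$ and $e_i(t_k+s)=2a_ks$, so
\[
f_i^k(t_k+s)=4a_k^2\Big(\frac{s^3}{3}-bs\Big)-b\int_{t_k}^{t_k+s}h.
\]
If $a_k\ne0$, then $s_k:=t_{k+1}-t_k$ is finite and at least $\sqrt{3b}$, with equality when $h\equiv0$. Also $a_{k+1}=(1-2s_k)a_k$.

For $b\ge1/3$ it follows that $|a_{k+1}|\ge|a_k|$ for all $k$. Since $\sigma_1x_1(t_k)-\sigma_2x_2(t_k)=2a_k$, bipartite consensus fails for every admissible $h$. Thus a smallness condition on the $\beta_i$ is indispensable, although \cite{CTC} does not repeat it in the statement of its theorem.

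In this example Lemma \ref{L-dwell} gives $\tau=\sqrt b$. For $h\equiv0$, this is within a factor $\sqrt3$ of the true value.

\section{Conclusion}
On a connected, undirected, structurally balanced graph, the integral trigger and the Riccati inequality each provide one $L^2$ estimate. Under condition \eqref{E-gain}, the two estimates and a monotonicity argument give bipartite consensus. A single Cauchy--Schwarz estimate gives a positive MIET, and so excludes all Zeno behavior. This recovers the theorem of Chung, Trinh and Choi on its whole range of parameters.

\end{document}
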